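# Keeping the factors of simplex bases sparse can take exponentially many pivots

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fukasawa and Poirrier found that about half of the basis updates in their simplex code need no elimination, because a permutation restores triangularity. We ask how much further one could go by choosing the pivots for this purpose. For infinitely many $m$, we construct a linear program with $m$ rows and at most three nonzeros per column that the primal simplex method can solve, from a given basis, with permutation updates alone. It can also solve it in at most $2m$ pivots. Yet every path of feasible bases from that basis to the optimum either has $2^{\Omega(m)}$ pivots, or meets $\Omega(m)$ consecutive bases whose LU factors have $\Omega(m^2)$ nonzeros in every elimination order. These bounds are best possible up to the constants. We also show that it is PSPACE-complete to decide whether the optimum can be reached through triangular feasible bases.

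## 1 Introduction

Consider a linear program in standard form,

$$\min\{c^Tx : Ax=b,\ x\ge 0\}, \tag{1}$$

where $A$ has $m$ rows and $n$ columns $a_1,\dots,a_n$. A *path* is a sequence of primal feasible bases, each obtained from the previous one by a *pivot*, the exchange of one column. A path is *improving* if every pivot strictly lowers the cost. We call a nonsingular matrix *triangular* if its rows and columns can be permuted into upper triangular form. The *fill* of a nonsingular matrix $B$ is the least number of nonzeros in $L$ and $U$ together, over all factorizations $P^TBQ=LU$ with permutation matrices $P,Q$ and unit lower triangular $L$. Arithmetic is exact throughout.

Fukasawa and Poirrier [6] update the factor $U$ by a permutation whenever this is possible. Otherwise they use the Forrest-Tomlin [5] or Suhl-Suhl [18] update, which adds an eta matrix to the factorization. Their test is exact, so a better test cannot raise its success rate. What remains to be chosen is the path, the times of refactorization and the elimination orders. In the ideal case every basis on the path is triangular. Then $L=I$ throughout, and the permutation update never fails.

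We show that the ideal case can be attainable and still be exponentially expensive, even approximately. Our examples have an improving path to the optimum on which all bases are triangular, with fill at most $4m$. However, every path of subexponential length between the same two bases meets fill $\Omega(m^2)$. On such a path, the scheme of [6] must either compute factors with $\Omega(m^2)$ nonzeros or accumulate $\Omega(m)$ eta matrices, whenever and however it refactorizes.

The tension between sparse factors and few iterations is familiar in computation. For instance, Ploskas et al. [14] choose the initial basis for its triangularity and low fill. We know of no earlier proof of such a trade-off. Exponential lower bounds for the simplex method, from Klee and Minty [12] to the recent work of Black [2] and Disser et al. [4], restrict the way in which pivots are selected. Ours allows any selection and restricts only the fill.

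The paper is organized as follows. Section 2 gives lower bounds on the fill and on the number of eta matrices. In Section 3, we encode a counter in a Boolean formula of linear size, in such a way that violating a few clauses gives no shortcut. Section 4 turns formulas into linear programs. Section 5 combines these parts to prove (a) the trade-off, (b) its sharpness, and (c) PSPACE-completeness.

## 2 Factorizing with large linked sets

Lipton et al. [13] showed that symmetric elimination produces quadratic fill on graphs without small separators. We need a bound that allows independent row and column permutations, including elimination on entries that were initially zero. Exact cancellation can then occur for all values of the entries; see Grigori et al. [9]. We handle it by an uncrossing argument, with a version of the well-linked sets used for directed treewidth [15].

We write $A[X,Y]$ for the submatrix with rows $X$ and columns $Y$. A *transversal* of a square matrix is a set of nonzeros with exactly one in each row and each column.

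**Definition 1.** A matrix is *generic* if every square submatrix that has a transversal is nonsingular.

**Definition 2.** Let $B$ be a nonsingular $m\times m$ matrix. Fix a transversal, and use it to identify rows with columns. The digraph $D(B)$ has an arc $j\to i$ for every nonzero $B_{ij}$ outside the transversal. A *zero block* is a pair $(X,Y)$ with $B[X,Y]=0$, and its *order* is $m-|X|-|Y|$. A set $H$ of columns is *linked* if every zero block has order at least $\min\{|X\cap H|,|Y\cap H|\}$.

The sets $X$ and $Y$ of a zero block are disjoint. Its order is therefore the number of vertices outside $X\cup Y$.

**Lemma 1.** *The matrix $B$ is triangular if and only if $D(B)$ is acyclic. A set $H$ is linked if, for all disjoint $H_1,H_2\subseteq H$ of equal size, $D(B)$ has $|H_1|$ vertex-disjoint directed paths from $H_1$ to $H_2$.*

*Proof.* A topological order of $D(B)$ makes $B$ triangular. A cycle gives a second transversal, and a triangular matrix has only one. For a zero block $(X,Y)$, no arc goes from $Y$ to $X$. Every directed path from $Y\cap H$ to $X\cap H$ thus has a vertex outside $X\cup Y$. □

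**Theorem 1.** *A generic nonsingular matrix with a linked set of size $h$ has fill at least $\lfloor h/4\rfloor^2$.*

The second theorem concerns updates. Let $\bar B=LU$ be the last fresh factorization, with the permutations absorbed into the factors. At a later basis $B$, the scheme of [6] holds a triangular matrix $R_k\cdots R_1L^{-1}B$. Here $k$ is the number of eta matrices, and each $R_i$ differs from the identity in one row. Hence $L^{-1}B$ agrees with a triangular matrix outside at most $k$ rows.

**Theorem 2.** *Let $\bar B=LU$ and $B$ be bases of a generic matrix $A$. Suppose that $L^{-1}B$ agrees with a triangular matrix outside at most $k$ rows. If a linked set $H$ of $B$ contains no column of $\bar B$, then $|H|\le 3k+1$.*

Both proofs use a standard description of elimination by alternating paths. Let step $l$ of the factorization of $\bar B$ eliminate row $i_l$ and column $j_l$. Put $I_l=\{i_1,\dots,i_l\}$ and $J_l=\{j_1,\dots,j_l\}$, so that $A[I_l,J_l]$ is nonsingular. Row $l$ of $L^{-1}$ is the unique vector $y_l$ that is supported on $I_l$, equals 1 at $i_l$, and is orthogonal to the columns in $J_{l-1}$.

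**Lemma 2.** *If $A$ is generic, there are sets $X_l\subseteq I_l$ and $Z_l\subseteq J_{l-1}$ with $|Z_l|=|X_l|-1$ such that:*

*(a) $y_l$ is supported on $X_l$;*

*(b) $A[X_l,Z_l]$ has independent columns, and $A[X_l,J_{l-1}\setminus Z_l]=0$;*

*(c) for every column $j\notin J_{l-1}$ of $A$, we have $y_l^Ta_j\neq0$ if and only if $a_j$ has a nonzero in $X_l$.*

*Proof.* Fix a transversal of $A[I_{l-1},J_{l-1}]$. Starting at row $i_l$, move repeatedly from a row to a column of $J_{l-1}$ in which it has a nonzero, and from there to the row paired with that column. Let $X_l$ and $Z_l$ be the rows and columns that can be reached.

By construction, the other columns of $J_{l-1}$ vanish on $X_l$. The matrix $A[X_l\setminus\{i_l\},Z_l]$ has a transversal, so it is nonsingular. This gives (b). It also gives a vector supported on $X_l$ with the properties that define $y_l$, which proves (a).

If a column $j\notin J_{l-1}$ has a nonzero in $X_l$, an alternating path leads from $i_l$ to $j$. Switching along it yields a transversal of $A[X_l,Z_l\cup\{j\}]$. That matrix is then nonsingular, so $y_l^Ta_j\ne0$. The converse follows from (a). □

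*Proof of Theorem 1.* Subsets of linked sets are linked, so we may assume $|H|=4w$ with $w\ge1$. Take any factorization of the matrix $B$, and use the notation above with $A=\bar B=B$. Let $u_l$ and $\lambda_l$ count the nonzeros in row $l$ of $U$ and column $l$ of $L$. There are four steps.

(i) Call a zero block *row-light* if $|X\cap H|<w$, and *column-light* if $|Y\cap H|<w$. Since $H$ is linked, every zero block of order less than $w$ is one or the other.

Two zero blocks $(X,Y)$ and $(X',Y')$ have a *join* $(X\cup X',Y\cap Y')$ and a *meet* $(X\cap X',Y\cup Y')$. These are zero blocks, and their orders have the same sum as the original two. Suppose both original blocks are row-light and the join has order less than $w$. Then $|Y\cap Y'\cap H|>4w-2w-w=w$, so the join is row-light.

(ii) Let $\varphi_l$ be the least order of a row-light block with $Y\subseteq J_l$. Let $\psi_l$ be the least order of a column-light block with $X\subseteq I_l$. Replace either number by $w$ if it exceeds $w$. Then $\varphi_0=\psi_0=w$ and $\varphi_m=\psi_m=0$. Both sequences are nonincreasing. They drop by at most one per step, since deleting $j_l$ from $Y$, or $i_l$ from $X$, raises the order by at most one.

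(iii) We claim that $\varphi_l<\varphi_{l-1}$ implies $u_l>\psi_l$. Suppose instead that $u_l\le\psi_l$.

Let $Y'$ consist of the columns that vanish on $X_l$. By Lemma 2, the other columns are those in $Z_l$ and the $u_l$ columns in which row $l$ of $U$ is nonzero. Thus $(X_l,Y')$ has order $u_l-1<\psi_l\le w$. By the definition of $\psi_l$ it is not column-light, so it is row-light.

Let $(X,Y)$ attain $\varphi_l<w$, and consider its meet with $(X_l,Y')$. As $B[I_l,J_l]$ is nonsingular, the rows $X\cap X_l$ have nonzeros in at least $|X\cap X_l|$ columns of $J_l$. These columns lie outside $Y\cup Y'$. So do the $u_l-1$ columns outside $J_l$ in which row $l$ of $U$ is nonzero. The meet therefore has order at least $u_l-1$, and the join has order at most $\varphi_l$.

By (i), the join is row-light. Its columns lie in $J_{l-1}$, because $j_l\notin Y'$. Hence $\varphi_{l-1}\le\varphi_l$, a contradiction.

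(iv) By transposition, $\psi_l<\psi_{l-1}$ implies $\lambda_l>\varphi_l$. Since $\psi_{l-1}\le\psi_l+1$, we obtain

$$\varphi_{l-1}\psi_{l-1}-\varphi_l\psi_l=(\varphi_{l-1}-\varphi_l)\psi_{l-1}+(\psi_{l-1}-\psi_l)\varphi_l\le u_l+\lambda_l .$$

Summing over $l$ gives $w^2\le\sum_l(u_l+\lambda_l)$. □

*Proof of Theorem 2.* Assume $|H|>k$. Put the triangular matrix in upper triangular order, and let $Y$ be an initial segment of its columns with $|Y\cap H|=k+1$. Its last $m-|Y|$ rows vanish on $Y$. So there is a set $S$ of at least $m-|Y|-k$ indices such that $y_l^Ta_j=0$ for all $l\in S$ and $j\in Y$. Put $X=\bigcup_{l\in S}X_l$ and $Z=\bigcup_{l\in S}Z_l$.

(i) The columns of $A[X,Z]$ are independent. Indeed, take a vanishing linear combination, and go through $l\in S$ in decreasing order. When $l$ is reached, all remaining columns lie in $J_{l-1}$. Restricting to the rows $X_l$ and using Lemma 2(b) shows that the coefficients on $Z_l$ are zero.

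The columns in $Y\cap Z$ are orthogonal to $|S|$ independent vectors supported on $X$. It follows that $|Y\cap Z|\le|X|-|S|$.

(ii) By Lemma 2(b) and (c), $(X,Y\setminus Z)$ is a zero block of $B$. Its order is

$$m-|X|-|Y|+|Y\cap Z|\le m-|Y|-|S|\le k .$$

Since $Z$ consists of columns of $\bar B$, the set $Y\setminus Z$ still has $k+1$ elements of $H$. As $H$ is linked, $|X\cap H|\le k$. Therefore $|H|\le k+(k+1)+k$. □

## 3 Encoding a counter in a formula of linear size

A *$q$-formula* is a conjunction of clauses, each with between 1 and $q$ literals on distinct variables. Its *size* is the number of variables plus the number of occurrences of literals. A *flip* changes the value of one variable.

### 3.1 Background and previous work

Gopalan et al. [8] proved that it is PSPACE-complete to decide whether two satisfying assignments of a 3-formula are connected by flips through satisfying assignments. Hirahara and Ohsaka [11] and Guruswami et al. [10] showed that hardness persists when a small constant fraction of the constraints may be violated. From [10] we take the idea of keeping several encoded copies of a state, with control variables that release one copy for rewriting.

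Both reductions apply a proof of proximity to the whole encoded state, which makes their size superlinear. We need linear size to obtain the exponent $\Omega(m)$. We therefore apply such proofs only to short descriptions of single moves. Tensor codes make this possible; they are also used to shorten proofs in [16].

We use two published results. Weights and distances of binary words are always relative to the length of the word.

**Fact 1** (expanders, see [17]). *There are constants $d$ and $0<\alpha<1$ such that, for all large $k$, some bipartite graph with $2k$ left vertices of degree $d$ and $k$ right vertices of degree $2d$ has the following property. Every set $S$ of at most $2\alpha k$ left vertices has at least $3d|S|/4$ neighbors.*

**Fact 2** (assignment testers [3]). *There are constants $q_0$, $C$ and $\rho_0>0$ with the following property. For every satisfiable Boolean circuit of size $s$, there are $O(s^C)$ constraints, each on at most $q_0$ input or auxiliary Boolean variables. Every accepted input has an extension that satisfies all of them. If an input is at distance $\rho$ from the set of accepted inputs, then every extension violates at least a fraction $\rho_0\rho$ of them.*

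### 3.2 Exploiting tensor products

**Theorem 3.** *There are constants $q$ and $\beta>0$ such that, for infinitely many $\nu$, some $q$-formula of size $O(\nu)$ has satisfying assignments $\sigma$ and $\tau$ with the following properties.*

*(a) Some sequence of flips leads from $\sigma$ to $\tau$ through satisfying assignments.*

*(b) Every sequence of fewer than $2^\nu-1$ flips from $\sigma$ to $\tau$ meets an assignment that violates at least $\beta\nu$ clauses with pairwise disjoint sets of variables.*

Lemma 3 provides the code, and Lemma 4 provides the counter.

**Definition 3.** Consider a binary linear code with a probability distribution on parity checks that all codewords satisfy. For $0<\delta<1$, the code is *$\delta$-sensitive* if every word of weight $\rho\le\delta$ fails a random check with probability at least $\delta\rho$.

In particular, distinct codewords of such a code are at distance greater than $\delta$.

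**Lemma 3.** *Let $t$ be a power of two. There is $\delta>0$ such that, for all large $k$, there is an injective linear map $E_1:\mathbb F_2^k\to\mathbb F_2^{2k}$ for which the image of $E_1^{\otimes t}$ is $\delta$-sensitive, with checks on at most $2d$ bits.*

*Proof.* For $t=1$, use the right vertices in Fact 1 as checks. Their solution space has dimension at least $k$, and we let $E_1$ map into it. If $|S|\le2\alpha k$, at least $d|S|/2$ checks receive exactly one edge from $S$. So $\delta=\alpha$ works.

It remains to show that the tensor square of a $\delta$-sensitive code is $\delta^2/4$-sensitive. View a word as a square array, and apply a random check to a random row or column. Let the word have weight $\rho\le\delta^2/4$, and call a row or column heavy if its weight exceeds $\delta$. The cells whose row and column are both heavy form a fraction at most $(\rho/\delta)^2\le\rho/2$ of the array. Thus at least half of the ones lie in a row or column that is not heavy. The check fails with probability at least $\delta\rho/4$. □

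Let $e_1,\dots,e_\nu$ be the unit vectors of $\mathbb F_2^\nu$, and let $e_0=0$. A *state* is a triple $(u,v,p)$ of vectors in $\mathbb F_2^\nu$. A *move* joins $(u,v,p)$ to $(u',v',p')$ if the equations in one line of the following table hold for an admissible pair $(i,j)$.

| Type | Admissible pairs | Equations |
|---|---|---|
| 1 | $1\le i\le j\le\nu$ | $p=e_i,\quad p'=e_i,\quad u+u'=e_j,\quad v+v'=e_j$ |
| 2 | $1\le i,j\le\nu$ | $p=e_i,\quad p'=e_j,\quad u=0,\quad u'=0,\quad v+v'=0$ |
| 3 | $1\le i\le\nu,\ j=i-1$ | $p=e_i,\quad p'=e_i,\quad v=e_j,\quad v'=e_j,\quad u+u'=e_i$ |

Moves are reversible. In each line, each of the six vectors occurs in exactly one equation.

**Lemma 4.** *The target $(0,e_\nu,e_1)$ can be reached from the start $(0,0,e_1)$, and this takes at least $2^\nu-1$ moves.*

*Proof.* Join $x$ to $x+e_i$ whenever the first $i-1$ coordinates of $x$ agree with those of $e_{i-1}$. This graph on $\mathbb F_2^\nu$ consists of two copies of the graph for $\nu-1$, connected by one edge at $e_{\nu-1}$. By induction it is a path from $0$ to $e_\nu$ with $2^\nu-1$ edges, the reflected Gray code.

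In every reachable state, $p=e_i$ for some $i\geq 1$, and the first $i-1$ coordinates of $u$ vanish. The sum $x=u+v$ changes only in moves of type 3, and it then crosses an edge of the Gray code. This proves the lower bound.

Conversely, suppose $u=0$ and $v=x$, where $x$ is joined to $x+e_i$. Set $p=e_i$ by a move of type 2, and clear coordinates $i,\dots,\nu$ of $v$ by moves of type 1. Make a move of type 3, and then clear $u$ by moves of type 1. Now $v=x+e_i$. Repeating this and finally resetting $p$ leads to the target. □

*Proof of Theorem 3.* We build a randomized test, analyze it, and then sample a formula from it.

(i) *The test.* Fix a power of two $t\ge2C$. For large $k$, put $\nu=k^t$ and $E=E_1^{\otimes t}$. Codewords have length $N=2^t\nu$. Index the coordinates of $\mathbb F_2^\nu$ by $t$-tuples in lexicographic order. Then $E(e_i)$ is the tensor product of $t$ *factors* $E_1(e_{i_1}),\dots,E_1(e_{i_t})$. For $i=0$, let all factors be zero.

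The Boolean variables are:

- two *banks*, each made of three words of length $N$;
- one flag for each bank, the bank being *active* when its flag is 1;
- two bits, each value of which names a type of move;
- $2t$ *short words* of length $2k$;
- the auxiliary variables of three assignment testers, one for each type.

The circuit for a type accepts the short words if they are the factors of $E(e_i)$ and $E(e_j)$ for an admissible pair $(i,j)$. It compares each short word with $k+1$ candidates and then compares $i$ with $j$, so it has size $O(k^2)$. By Fact 2, there are $O(N+k^{2C})=O(\nu)$ variables in all.

The test rejects if no bank is active. It applies a random parity check to each word of each active bank. If both banks are active, it also checks a random constraint of the tester for the named type, and checks the equations of that type at a random coordinate. In these equations, the banks stand for the encodings of $(u,v,p)$ and $(u',v',p')$, and the tensor products of the short words stand for $E(e_i)$ and $E(e_j)$.

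A coordinate of a tensor product depends on $t$ bits. Once the random choices are fixed, the verdict therefore depends on a bounded number of variables. By padding, we take this number to be exactly $q$.

(ii) *An accepted sequence.* Let $\sigma_0$ and $\tau_0$ have the first bank active and holding the encoded start and target, respectively, with all other variables zero.

While only one bank is active, the other bank, the type, the short words and the auxiliary variables can be rewritten freely. To make a move, we write the next state and the data certifying the move, raise the flag of the new bank, and lower the flag of the old one. A trivial move of type 2 at the end restores the roles of the banks if needed. By Lemma 4, flips lead from $\sigma_0$ to $\tau_0$ through assignments that the test never rejects.

(iii) *No shortcut.* Choose a constant $\eta>0$ with $\eta/\delta\le\delta/3$ and $\eta+2t\eta/\rho_0\le\delta/3$. Consider a sequence of flips from $\sigma_0$ in which every assignment is rejected with probability at most $\eta$. Sensitivity gives the following property.

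> $(*)$ A word of an active bank that is within $\delta$ of a codeword is within $\delta/3$ of it.

Say that a bank *represents* a state if its three words are within $\delta/3$ of the encodings of the three vectors. Such a state is unique. We claim that after $r$ flips, every active bank represents a state at most $r$ moves from the start.

A flip inside an active bank preserves the represented state by $(*)$, because $\delta/3+1/N\le\delta$. The only other case to consider is a flip that raises a flag. The other bank was then already active, and represents some state.

By Fact 2, the short words are within $\eta/\rho_0$ of an accepted input, which corresponds to an admissible pair $(i,j)$. Their two tensor products are thus within $2t\eta/\rho_0$ of $E(e_i)$ and $E(e_j)$. With these true codewords on the right-hand sides, each equation fails on at most a fraction $\delta/3$ of the coordinates.

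An equation that involves only the old bank now places two codewords within $2\delta/3$ of each other. It therefore holds exactly for the old state. The remaining equations determine a state one move away, and place the words of the new bank within $2\delta/3$ of its encodings. By $(*)$, the new bank represents that state.

This proves the claim. By Lemma 4, the sequence needs at least $2^\nu-1$ flips to reach $\tau_0$.

(iv) *The formula.* We replicate variables and sample clauses, as in [19]. Let $\mu_\xi$ be the probability that the variable $\xi$ is among the $q$ variables read. Replace $\xi$ by $\lfloor\nu\mu_\xi\rfloor+1$ copies, for a total of $\nu'=O(\nu)$ copies. An assignment to the copies is *decoded* by majority, with ties resolved to 0. It is *bad* if the test rejects its decoding with probability greater than $\eta$.

A *draw* consists of the random choices of the test, a uniform pattern of values for the $q$ variables read, and a uniform copy of each of them. If the test rejects the pattern, the draw yields the clause that forbids this pattern on these copies. Otherwise it yields nothing.

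Put $\beta_0=\eta4^{-q}$. Under a bad assignment, a draw yields a violated clause with probability at least $\beta_0$. Indeed, the pattern agrees with the decoding with probability $2^{-q}$, and all chosen copies agree with it with probability at least $2^{-q}$. Any given copy is chosen with probability at most $1/\nu$. So for a set $T$ of at most $\beta_0\nu/2$ copies, a draw yields a violated clause avoiding $T$ with probability at least $\beta_0/2$.

There are at most $4^{\nu'}$ pairs of a bad assignment and a set $T$. By the union bound, some outcome of $O(\nu)$ independent draws contains such a clause for every pair. Its clauses are our formula. Under a bad assignment, a maximal family of variable-disjoint violated clauses covers more than $\beta_0\nu/2$ copies. It thus has at least $\beta\nu$ members, where $\beta=\beta_0/(2q)$.

Let $\sigma$ and $\tau$ give every copy its value in $\sigma_0$ and $\tau_0$. A flip changes at most one decoded value, so (iii) proves (b). For (a), simulate each flip in (ii) by flipping the copies one by one. A clause reads at most one copy of each variable, so it always sees values from an assignment that is never rejected. □

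## 4 Construction of the linear program

Fix $q$. Let a $q$-formula be given, with satisfying assignments $\sigma$ and $\tau$. We build a linear program in which violated clauses create cycles in $D(B)$. The following observation lets us list its feasible bases.

**Lemma 5.** *Let $\mathcal F$ be a nonempty family of nondegenerate feasible bases of (1). Suppose that for every $B\in\mathcal F$ and every nonbasic column, exchanging some column of $B$ for it gives a member of $\mathcal F$. Then $\mathcal F$ contains all feasible bases, and the feasible region is bounded.*

*Proof.* A nondegenerate vertex has one basis, and one edge for each nonbasic column. Every edge at a vertex of $\mathcal F$ is therefore bounded and ends at a vertex of $\mathcal F$. The graph of a pointed polyhedron is connected, and an unbounded pointed polyhedron has an unbounded edge. □

**Selectors.** A *selector* has a set $G$ of *gates*, nonnegative variables $x_g,s_g$ for $g\in G$, and a nonnegative variable $r$. Its equations are

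$$x_g+s_g=1\quad(g\in G),\qquad \sum_{g\in G}x_g-r=\tfrac12. \tag{2}$$

We call the last one the *sum row*. The system describes a cube with one corner cut off. All its vertices are nondegenerate. They are the nonzero 0/1 vectors $x$, which we call *regular*, and the points $x=e_g/2$. A gate $g$ is *open* if $x_g$ is basic. At every vertex, at least one gate is open.

We create a selector for each Boolean variable, with a gate for each of its two values. We also create a selector for each clause, with a gate for each literal. For a clause gate $g$, let $\bar g$ be the variable gate whose value falsifies the literal. The pair $(g,\bar g)$ is a *conflict* if both gates are open. Let $K$ be the total number of gates.

**Wires.** A *superconcentrator* is an acyclic digraph with $K$ inputs and $K$ outputs, in which any $l$ inputs are joined to any $l$ outputs by $l$ vertex-disjoint paths. One of size $O(K)$ can be built in polynomial time [7]. We form a digraph $\Gamma_0$ by adding the gates to it, together with:

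- an arc from each variable gate to an input of its own;
- an arc to each clause gate from an output of its own;
- all arcs $g\to\bar g$.

Every cycle of $\Gamma_0$ uses an arc of the last kind.

Next, replace each vertex $v$ by a directed path. On this path, $v$ is preceded by one new vertex for each incoming arc and followed by one new vertex for each outgoing arc. Reattach every arc to its own two new vertices, and call the result $\Gamma$. Disjoint paths of $\Gamma_0$ lift to disjoint paths of $\Gamma$, and cycles correspond in both directions, with the same gates.

The vertices of $\Gamma$ other than gates are *wires*. All indegrees and outdegrees are at most two. A gate has at most one successor and one predecessor. Both are wires, and the predecessor has outdegree one.

Each wire $w$ gets a nonnegative variable $x_w$ and an equation $x_w=1$. Then, for each arc $v\to w$ of $\Gamma$, we add $\varepsilon x_v$ to the left-hand side of the equation of $w$. If $w$ is a gate, we also add $\varepsilon x_v$ to the sum row of its selector. We call the resulting system the *core*.

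For $\varepsilon=0$, the feasible bases of the core are obtained by choosing a vertex of each selector. Their inverses are block diagonal, with blocks from a finite list. The terms in $\varepsilon$ occupy boundedly many entries in each row and column. Hence basic solutions change by $O(\varepsilon)$ in each coordinate, with a constant that depends only on $q$. For a small rational constant $\varepsilon>0$, Lemma 5 shows that the feasible bases are the same. We call one *regular* if all its selectors are at regular vertices.

Let $B_\sigma$ be a regular basis with one open gate in each selector: the value under $\sigma$ for a variable, and a true literal for a clause. Define $B_\tau$ likewise. Put $f_0=\sum_g\pm s_g$, with a plus sign exactly for the gates that are open in $B_\tau$.

For $\varepsilon=0$, the reduced costs of $f_0$ are $\pm1$ at regular bases, and $+1$ at $B_\tau$. They too change by $O(\varepsilon)$. For small $\varepsilon$, the basis $B_\tau$ is thus the unique minimizer of $f_0$, and every pivot between regular bases changes $f_0$.

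**Clock.** To make paths improving, we attach a Klee-Minty cube [12]. Such a cube also drives a simulation in [1]. Let $M=2K+1$, which exceeds $|f_0|$ on the core for small $\varepsilon$. For $i=1,\dots,K$, add nonnegative variables $z_i^+,z_i^-$ and the equation

$$z_i^++z_i^-+\tfrac13f_{i-1}=M,\qquad\text{where } f_i:=z_i^+-z_i^- . \tag{3}$$

The objective is to minimize $f_K$.

By induction $|f_i|\le3M/2$, so $M-f_{i-1}/3>0$. By Lemma 5, the feasible bases consist of a feasible basis of the core and signs $\theta_1,\dots,\theta_K$ that say which of $z_i^\pm$ is basic. All are nondegenerate, and

$$f_i=\theta_i\,(M-f_{i-1}/3). \tag{4}$$

The unique optimal basis $B^*$ consists of $B_\tau$ and $K$ minus signs.

We list the sign vectors recursively. For length $i$, take the list for length $i-1$ in reverse with $\theta_i=+1$, followed by the same list in its original order with $\theta_i=-1$. Consecutive vectors differ in one sign. By (4), $f_K$ strictly decreases along the list, for every basis of the core. The initial basis $B^0$ consists of $B_\sigma$ and the first vector of the list.

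The program has $n\le2m$ and $m\ge2K$, and $m$ is linear in the size of the formula. Every column has at most three nonzeros, all in $\{\pm1,\pm\frac13,\varepsilon\}$. The construction takes polynomial time.

**Lemma 6.** *Let $B$ be a feasible basis. If its core is regular and has no conflict, then $B$ is triangular. If it has a conflict, then $B$ is not triangular. Choosing one gate from each of several pairwise disjoint conflicts gives a linked set.*

*Proof.* We first choose a transversal. Pair each wire row and each clock row with its own basic variable. In a regular selector, pair the row of $g$ with whichever of $x_g,s_g$ is basic, and pair the sum row with $r$. At a vertex $e_g/2$, pair every gate row with its slack, and pair the sum row with $x_g$.

An arc into a gate was entered both in the row of that gate and in the sum row. So in either case, $D(B)$ contains the subgraph $\Gamma_B$ of $\Gamma$ induced by the wires and the open gates.

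Suppose the core is regular. The variables $r$, $s_g$ and $z_i^\pm$ lie on no cycle, since their outgoing arcs only lead into or along the clock. The other variables induce exactly $\Gamma_B$. Without a conflict this digraph is acyclic, and Lemma 1 shows that $B$ is triangular.

A conflict $(g,\bar g)$ gives a cycle, because the superconcentrator joins the input of $\bar g$ to the output of $g$.

Finally, let $H_1$ and $H_2$ be disjoint sets of chosen gates, of equal size. From each gate of $H_1$, follow its conflict forward to an input. Join these inputs by disjoint paths to the outputs of the conflicts of $H_2$, and continue to the chosen gates. The resulting paths are disjoint, so Lemma 1 applies. □

**Lemma 7.** *Suppose the core has a path of $l<2^K$ pivots from $B_\sigma$ to $B_\tau$ through regular bases. Then there is an improving path from $B^0$ to $B^*$ with at most $2l+K$ pivots that uses the same bases of the core.*

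*Proof.* For fixed signs, $f_K$ is an affine function of $f_0$ with slope $\prod_i(-\theta_i/3)$. Each pivot of the given path changes $f_0$. If it would increase $f_K$, we first advance the signs by one place in their list. This step is improving and reverses the slope. Since $l<2^K$, the list is long enough.

Once $B_\tau$ is reached, we repeatedly change the plus sign of highest index to a minus sign. By (4), each of these at most $K$ pivots is improving. □

We associate an assignment with each feasible basis. A variable gets the value 0 if its gate 0 is open, and the value 1 otherwise.

**Lemma 8.** *(a) Along a path from $B^0$ to $B^*$, the assignment goes from $\sigma$ to $\tau$, with at most one flip per pivot. If it violates $h$ variable-disjoint clauses, then the basis has $h$ disjoint conflicts.*

*(b) If flips lead from $\sigma$ to $\tau$ through satisfying assignments, then an improving path of triangular bases leads from $B^0$ to $B^*$.*

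*Proof.* (a) Each selector has a fixed number of basic columns, so a pivot changes at most one selector. The gate of the value assigned to a variable is always open. Thus every open gate of a violated clause is in a conflict. Clauses on disjoint variables give disjoint conflicts.

(b) We simulate the flips, keeping one true literal open in each clause. Before a variable is flipped, consider each clause whose open literal is on that variable. The clause has another literal that is true both before and after the flip. Open that gate and close the old one. Then open the gate of the new value of the variable and close the gate of the old value. At the end, move the open clause gates to those of $B_\tau$ in the same way.

All these bases are regular and have no conflict. A regular basis is determined by its open gates, so after removing repetitions the path has fewer than $2^K$ pivots. Lemmas 6 and 7 complete the proof. □

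## 5 Results

**The trade-off.** We can now state the main result.

**Theorem 4.** *There is a constant $\gamma>0$ such that, for infinitely many $m$, there is a rational linear program (1) with $n\le2m$ and at most three nonzeros per column, each of absolute value between $\gamma$ and $2$. Its feasible region is bounded, and all its feasible bases are nondegenerate. It has a feasible basis $B^0$ and a unique optimal basis $B^*$ with the following properties.*

*(a) Some improving path from $B^0$ to $B^*$ consists of triangular bases.*

*(b) Some improving path from $B^0$ to $B^*$ has at most $2m$ pivots.*

*(c) Every path from $B^0$ to $B^*$ with fewer than $2^{\gamma m}$ pivots, improving or not, contains at least $\gamma m$ consecutive bases of fill at least $\gamma m^2$.*

*(d) Suppose a path as in (c) is followed with permutation, Forrest-Tomlin and Suhl-Suhl updates, refactorizing at any times and in any elimination orders. Then some fresh factorization has at least $\gamma m^2$ nonzeros, or at some point at least $\gamma m$ eta matrices are held.*

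*Proof.* Apply Section 4 to the formula of Theorem 3, so that $m=\Theta(\nu)$.

(i) Property (a) follows from Theorem 3(a) and Lemma 8(b). For (b), first open all gates that are open in $B_\tau$, and then close the others. This takes at most $K$ pivots in the core. Lemma 7 gives an improving path with at most $3K\le2m$ pivots.

(ii) We make $A$ generic. The determinant of a submatrix with a transversal is a nonzero polynomial in the nonzero entries. Arbitrarily small rational changes of those entries thus make all these determinants nonzero.

For small enough changes, the feasible bases stay feasible and nondegenerate, and Lemma 5 shows that no others appear. Strict inequalities between their costs persist. The zero pattern is unchanged. Hence (a), (b), and Lemmas 6 and 8(a) remain valid.

(iii) Put $h=\lceil\beta\nu\rceil$, and take a path from $B^0$ to $B^*$ with fewer than $2^\nu-1$ pivots. By Theorem 3(b) and Lemma 8(a), some basis $B$ on it has $h$ disjoint conflicts.

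The basis $B^0$ has no conflict. A pivot opens at most one gate, so it raises the largest number of disjoint conflicts by at most one. Therefore $B$ has at least $h$ predecessors on the path, and the last $\lfloor h/2\rfloor$ of them each have at least $h/2$ disjoint conflicts. By Lemma 6 and Theorem 1, each of these has fill at least $\lfloor h/8\rfloor^2$.

(iv) Let $\bar B$ be the last basis factorized when $B$ is reached, and let $k$ be the number of eta matrices then held. If at least half of the $h$ conflicts of $B$ are conflicts of $\bar B$, the factors of $\bar B$ have at least $\lfloor h/8\rfloor^2$ nonzeros.

Otherwise, at least $h/2$ of these conflicts contain a gate that is not open in $\bar B$. Choose one such gate from each. By Lemma 6 their columns form a linked set of $B$, and none belongs to $\bar B$. Theorem 2 gives $3k+1\ge h/2$.

Since $h=\Omega(m)$, properties (c) and (d) follow for a small constant $\gamma$ and all large $\nu$ in Theorem 3. □

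A triangular basis of this program has fill at most $4m$. Thus no primal pivot rule can both take subexponentially many pivots and keep the largest fill within a factor $o(m)$ of the best attainable. This holds whatever computing time the rule is given.

The bases in (c) also have large nuclei in the sense of [6]. A nucleus of size $s$ gives a factorization with at most $4m+s^2$ nonzeros, so $s=\Omega(m)$.

**Sharpness of the bounds.** A program with $n\le2m$ has at most $4^m$ bases, so a shortest path of triangular bases has fewer than $4^m$ pivots. No basis has fill above $m^2+m$. By (b), the numbers of consecutive bases and of eta matrices cannot exceed $O(m)$ either. Only the constants in Theorem 4 can be improved.

Three nonzeros per column are needed. If a nonsingular matrix has at most two in each column, some row has at most two nonzeros. An elimination step in that row adds at most four nonzeros to the factors, and leaves at most two in each remaining column. Every such matrix therefore has fill at most $4m$.

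Feasibility is also needed. If infeasible bases are allowed, any two triangular bases $B$ and $B'$ are joined by at most $m$ pivots through triangular bases. To see this, take a column of $B'$ with a single nonzero, say in row $i$. Substitute it for the column of $B$ whose diagonal entry lies in row $i$. The result is triangular. Delete that row and column from both bases, and continue by induction.

**Recognizing when permutations suffice.** Whether one pivot can be handled by a permutation is decided by a depth-first search [6]. The corresponding question for a whole run is much harder.

**Theorem 5.** *Given a rational linear program (1) with at most three nonzeros per column and a triangular feasible basis, it is PSPACE-complete to decide whether a path of triangular bases leads from it to an optimal basis. The same holds for improving paths.*

*Proof.* A path can be guessed and checked one basis at a time, so both problems are in PSPACE by Savitch's theorem.

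For hardness, apply Section 4 to a 3-formula with satisfying assignments $\sigma$ and $\tau$. No perturbation is needed. If flips connect $\sigma$ to $\tau$ through satisfying assignments, Lemma 8(b) gives an improving path of triangular bases. Conversely, a path of triangular bases has no conflict by Lemma 6. By Lemma 8(a), its assignments connect $\sigma$ to $\tau$ and all satisfy the formula. This is a polynomial reduction from the PSPACE-complete problem of [8]. □

## 6 Conclusion

Permutation updates can be enough to solve a sparse linear program from start to finish, while every route of subexponential length passes through bases with dense factors. In the worst case, no choice of pivots, elimination orders or refactorization times removes this conflict for the updates considered here.

Our results concern paths of primal feasible bases. The examples of Theorem 4 come from a probabilistic argument and have a very small constant $\gamma$, so they make no prediction about the success rates measured in [6]. It would be interesting to identify natural classes of linear programs in which a path of triangular bases, whenever one exists, can be chosen short.
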